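# Moderator Selection When Any Feature May Be a Moderator or a Predictor

Claude

*Autonomous unpublished manuscript*

## Abstract

In a moderated regression, a few features divide the population into cells, and a simple model is fitted within each cell. Wang and Yao showed that selecting these moderators is a submodular minimization when the features are independent and the cell models are constants. We study the case in which unselected features stay in the model as predictors, so that the role of each feature must be discovered. We assume that the response can be observed at chosen feature values and has a bounded eighth moment.

For $n$ independent features and an arbitrary regression function, we give a polynomial-time algorithm that uses $\mathrm{poly}(k/\epsilon)\log^2 n$ observations. In expectation, it selects at most $2k$ moderators and comes within $\epsilon$ of the best fit with $k$ moderators and additive cells. When cells of fixed interaction order $D$ compete with cells of order $d\le D$, the factor 2 becomes $\rho=(D+1)/(D+1-d)$. For Gaussian features with any known covariance, we also allow linear combinations as moderators. There, $\lfloor\rho k\rfloor$ combinations give a multiplicative guarantee, up to $\epsilon$, against the best $k$ combinations measured with small noise. Assuming the Unique Games Conjecture and $\mathrm{NP}\ne\mathrm{RP}$, the factor $\rho$ cannot be lowered in either setting.

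## 1 Introduction

Social scientists often ask whether the effect of one variable depends on another. The return to a year of schooling, for example, may differ between regions. Region is then called a moderator, and a separate regression is fitted in each region. The number of regressions grows exponentially with the number of moderators, so it is important to use few of them.

Wang and Yao [21] treat this choice as an optimization problem. They prove that the fitting error is submodular when the features are independent and a constant is fitted in each cell. They observe that submodularity fails once the cells contain predictors, and they support that case with experiments only. They also fix in advance which features are predictors. In practice this is part of the question: age may be a predictor in one analysis and a moderator in the next.

In this paper every feature may play either role. Let $f_j(S)$ be the excess error of the best model whose cells, defined by the features in $S$, contain interactions of order at most $j$ among the other features. Order 0 is the case solved in [21]. Order 1 means additive cells, which for dummy-coded features is ordinary linear regression. We fit cells of order $D$, compare with cells of order $d\le D$, and put

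$$\rho=\frac{D+1}{D+1-d}.$$

The main case is $d=D=1$, where $\rho=2$. Our algorithms choose the points at which the response is observed, as in a factorial experiment or a study of a fitted black-box model. They do not assume that any moderated model is correct. For fixed $D$ we prove the following.

1. **Selecting features.** For independent features, we find in polynomial time a random set $S$ with $\mathrm E|S|\le\rho k$ and $\mathrm Ef_D(S)\le\min_{|A|\le k}f_d(A)+\epsilon$ (Theorem 1). It takes $\mathrm{poly}(k/\epsilon)\log^2n$ observations. By comparison, a linear model with $k$ binary moderators has $2^k(n-k+1)$ coefficients.
2. **A shortlist.** For independent features, we find $O((d+1)k/\epsilon)$ features that contain, in expectation, an $\epsilon$-optimal set of at most $k$ moderators (Theorem 2). A longer shortlist works for logistic and probit cells with categorical features.
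3. **Composite moderators.** For Gaussian features and $r>\rho k-1$, we find $r$ linear combinations with expected error at most $(r+1)/(r+1-\rho k)$ times a benchmark, plus $\epsilon$ (Theorem 3). The benchmark is the best $k$ combinations measured with noise level $\tau$. The time is polynomial in $n$, $1/\epsilon$ and $\log(1/\tau)$.
4. **Optimality.** Under the complexity assumptions stated in the abstract, $\rho$ is the smallest possible factor in the first and third results (Theorem 4). The lower bound for composite moderators uses a vector response.

The following example shows why a new method is needed.

**Example 1.** *Let $Z_0,\dots,Z_m$ be independent uniform signs and let $y=Z_0(Z_1+\dots+Z_m)/\sqrt m$. Then $f_1(\emptyset)=1$, while $f_1(\{0\})=f_1(\{1,\dots,m\})=0$. So $f_1$ is not submodular. Backward elimination may discard $Z_0$ first, at no cost. Every further deletion then costs $1/m$. With a smaller penalty than this, it stops with $m$ moderators where one suffices.*

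## 2 Related Work

### 2.1 Moderated and varying-coefficient regression

Moderated multiple regression tests moderators proposed by the analyst [1]. Varying-coefficient models let the slopes be arbitrary functions of given moderators [11], and Fan, Yao and Cai [10] estimate one linear combination as the moderator. We know of no earlier polynomial-time guarantee against the best set of moderators, for an arbitrary regression function, when the cells contain predictors.

### 2.2 Regression with regularization

The pliable lasso [20] selects pairwise interactions between predictors and modifying variables. Sparse partially linear additive models [15] decide which features enter linearly. These convex methods work with an explicit list of terms. Here one cell model may involve an interaction of all $k$ moderators, and such terms are too numerous to list.

### 2.3 Submodular selection and covering problems

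For $d=0$, our problem is approximation by a function of few variables. Blais et al. [3] use submodular minimization for it, and Iyer, Tal and Whitmeyer [13] compete with $k$ variables using $O(k/\epsilon^2)$ variables. Diakonikolas et al. [9] learn functions of a few Gaussian directions from queries, with costs that depend at least polynomially on smoothness. In these works the benchmark ignores all unselected directions. Ours may depend on all $n$ of them.

For $d\ge1$, our problem is a partial hypergraph covering problem whose exponentially many edges are not given. We use several known ideas:

- threshold rounding [12] and online gradient steps [22];
- sampling a subgradient coordinate by bisection [5];
- recovering low-order weights from noisy copies of an input [7];
- Pitt's random selection rule [19], applied to Shapley effects [18];
- the shrinking step of Frequent Directions [14], which we apply multiplicatively.

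The composite problem is related to slice rank, for which Derksen [8] gives an algebraic relaxation within a factor equal to the tensor order.

## 3 Problem Formulation

Let $Z=(Z_1,\dots,Z_n)$ be the features and $y\in\mathbb R^l$ the response. Assume $\mathrm E\|y\|^8\le1$, and put $F(z)=\mathrm E[y\mid Z=z]$. Norms of functions are $L^2$ norms.

An *experiment* chooses $z$ and observes a fresh response from the conditional law of $y$ given $Z=z$. We can also sample the features. Some freedom of design is needed with present knowledge, since with passive samples the problem contains the learning of sparse noisy parities.

Throughout, $0\le d\le D$, $k\ge1$, and all accuracy parameters lie in $(0,1/2)$. Running times count real arithmetic operations and eigendecompositions. They are polynomial in $n$, $l$ and the stated bound on the number of experiments.

### 3.1 Selecting features as moderators

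Suppose the features are independent. Write the Hoeffding (ANOVA) decomposition as $F=\sum_{U\subseteq[n]}F_U$, and put $\nu(U)=\|F_U\|^2$. Then $\nu$ is a measure on subsets of $[n]$, with total mass at most 1.

A model with moderators $S$ and cells of order $j$ is a sum of functions $g_Q(z_S,z_Q)$ with $|Q|\le j$. These models form the span of the Hoeffding spaces with $|U\setminus S|\le j$. The least excess error is therefore

$$f_j(S)=\nu\big(|U\setminus S|>j\big).\tag{1}$$

The penalized objective of [21] becomes $f_j(S)+\lambda|S|$.

### 3.2 Selecting linear combinations as moderators

Suppose $Z$ is Gaussian with known mean and covariance. Linear combinations and polynomials are preserved by affine changes of variables, so we may assume $Z\sim\mathcal N(0,I)$.

For a subspace $W$ with projection $P_W$, let $f_j(W)$ be the least excess error of a polynomial of degree at most $j$ in $Z$ whose coefficients are arbitrary functions of $P_WZ$.

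We extend this to noisy measurements. For $0\preceq\Sigma\preceq I$, write $Z=M+\Sigma^{1/2}\xi$, with independent $M\sim\mathcal N(0,I-\Sigma)$ and $\xi\sim\mathcal N(0,I)$. Expand in orthonormal Hermite polynomials:

$$F(M+\Sigma^{1/2}\xi)=\sum_\alpha c_\alpha(M)h_\alpha(\xi),\qquad a_\alpha=\mathrm E\|c_\alpha(M)\|^2,\qquad \phi_j(\Sigma)=\sum_{|\alpha|>j}a_\alpha .$$

Thus $\phi_j(\Sigma)$ is the least error when the coefficients depend on $M$, and $f_j(W)=\phi_j(I-P_W)$. Our benchmark is

$$f_d^\tau(V)=\phi_d\big(I-(1-\tau)P_V\big).$$

It is the error of the moderators $V$ when a fraction $\tau$ of their measured variance is noise.

## 4 Solving the Moderator Selection Problem

### 4.1 A substitute for submodularity

Let $B$ be an ordered list of distinct features. Call $U$ *active* if $|U\cap B|>D$, and let $L(U)$ then consist of the first $D+1$ members of $U\cap B$. Define

$$g_i=\frac{\nu\big(U\text{ is active and }i\in L(U)\big)}{D+1}.\tag{2}$$

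These numbers are nonnegative and sum to at most 1.

For $x\in\mathbb R^n_{\ge0}$, let $B(x)$ list the features with $x_i<1$ in nondecreasing order of $x_i$. Let $g(x)$ be the vector (2) for this list, and put $S_v(x)=\{i:x_i>v\}$.

**Lemma 1.** *For every $x\ge0$ and every $A\subseteq[n]$,*

$$\int_0^1f_D(S_v(x))\,dv-f_d(A)\le\langle g(x),\ \rho\mathbf 1_A-x\rangle .$$

*Proof.* For $v<1$, the set $S_v(x)$ contains every feature outside $B(x)$. Hence inactive sets contribute nothing to $f_D(S_v(x))$.

For active $U$, put $x(U)=\max_{i\in L(U)}x_i$. Then $|U\setminus S_v(x)|>D$ exactly when $v\ge x(U)$. So

$$\int_0^1f_D(S_v(x))\,dv=\sum_{U\text{ active}}\nu(U)\,(1-x(U)).$$

If $|U\setminus A|\le d$, then at least $D+1-d$ members of $L(U)$ lie in $A$. Therefore

$$\langle g(x),\rho\mathbf 1_A\rangle\ge\nu(U\text{ active})-f_d(A).$$

Finally, $\langle g(x),x\rangle\le\sum_{U\text{ active}}\nu(U)x(U)$. Subtracting this from the previous inequality proves the lemma. □

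The right side in Lemma 1 is linear in the competitor, so gradient steps can control it. We do not need the whole vector $g$, only one feature drawn approximately from it.

**Lemma 2.** *For a list $B=(b_1,\dots,b_p)$, there is a procedure $\mathrm{Sample}(B,D,\delta)$ that uses $2^{O(D)}\mathrm{poly}(1/\delta)\log^2n$ experiments and returns one listed feature or nothing. For every $m$,*

$$\Pr(\text{it returns }b_m)\ge g_{b_m}-3\delta,\qquad \Pr(\text{it returns one of }b_m,\dots,b_p)\le\sum_{j\ge m}g_{b_j}+3\delta .$$

*Also, $f_j(S)$ for $j\le D$ can be estimated within $\delta$, with failure probability $\beta$, from $2^{O(D)}\mathrm{poly}(1/\delta)\log(1/\beta)$ experiments.*

The proof is in the Appendix.

### 4.2 Solution for independent features

Let $\mathcal K=\{x\ge0:\sum_ix_i\le\rho k\}$.

**Algorithm 1** (selecting features)

1. Set $\eta=\epsilon/2$, $\delta=\epsilon/(12\rho k)$, $T=\lceil4\rho^2k/\epsilon^2\rceil$ and $x^1=0$.
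2. For $t=1,\dots,T$:
   - Call $\mathrm{Sample}(B(x^t),D,\delta)$. Let $e^t$ be the unit vector of the returned feature, or 0 if there is none.
   - Let $x^{t+1}$ be the Euclidean projection of $x^t+\eta e^t$ onto $\mathcal K$.
3. Return $S_v(x^t)$ for independent uniform $t\in[T]$ and $v\in(0,1)$.

**Theorem 1.** *Let the features be independent. Algorithm 1 uses $2^{O(D)}\mathrm{poly}(k/\epsilon)\log^2n$ experiments, and its output satisfies*

$$\mathrm E|S|\le\rho k,\qquad \mathrm Ef_D(S)\le\min_{|A|\le k}f_d(A)+\epsilon .$$

*Proof.* The size bound holds because $\int_0^1|S_v(x)|\,dv\le\sum_ix_i$.

Fix $A$ with $|A|\le k$, and put $x^*=\rho\mathbf 1_A\in\mathcal K$. Projection does not increase the distance to $x^*$, so

$$\|x^{t+1}-x^*\|^2\le\|x^t-x^*\|^2-2\eta\langle e^t,x^*-x^t\rangle+\eta^2 .$$

Summing over $t$ gives

$$\frac1T\sum_t\langle e^t,x^*-x^t\rangle\le\frac{\rho^2k}{2\eta T}+\frac\eta2\le\frac\epsilon2 .\tag{3}$$

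Condition on $x^t$. The first bound of Lemma 2 gives

$$\mathrm E\langle e^t,x^*\rangle\ge\langle g(x^t),x^*\rangle-3\delta\rho k .$$

For each $v$, the listed features with $x^t_i>v$ form a final segment of the list. Integrating the second bound of Lemma 2 over $v\in(0,1)$ gives

$$\mathrm E\langle e^t,x^t\rangle\le\langle g(x^t),x^t\rangle+3\delta .$$

The two errors sum to at most $\epsilon/2$. By (3), the average of $\mathrm E\langle g(x^t),x^*-x^t\rangle$ is at most $\epsilon$. Lemma 1 completes the proof. □

For integers $r>\rho k-1$, put

$$\kappa=\frac{r+1}{r+1-\rho k}.$$

Since $\rho$ has denominator at most $D+1$, we have $\kappa\le(r+1)(D+1)$.

**Corollary 1.** *Let the features be independent and let $D$ be fixed.*

*(a) In time polynomial in $n,l,1/\lambda,1/\epsilon$, we can find $S$ with*
$$\mathrm E\big[f_D(S)+\lambda|S|\big]\le\min_A\big[f_d(A)+\rho\lambda|A|\big]+\epsilon .$$

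*(b) In expected polynomial time, we can find $S$ with $|S|\le r$ and $\mathrm Ef_D(S)\le\kappa\min_{|A|\le k}f_d(A)+\epsilon$.*

*Proof.* (a) A minimizing $A$ has $|A|\le1/\lambda$. Take as candidates the empty set and the outputs of Algorithm 1, with accuracy $\epsilon/4$, for each $k\le1/\lambda$. Discard those with $\lambda|S|>1$, which are worse than the empty set. Estimate the remaining objectives within $\epsilon/4$, with total failure probability $\epsilon/8$, and keep the best. Each remaining objective is at most 2, so the total loss is at most $\epsilon$.

(b) Run Algorithm 1 with accuracy $\epsilon/\kappa$ until $|S|\le r$. By Markov's inequality this event has probability at least $1/\kappa$. Conditioning on it multiplies the expected error by at most $\kappa$. □

### 4.3 Using only $k$ moderators, and other cell models

Let $\mathcal C$ be a class of functions of the features. A function $G$ is an *$A$-moderated $\mathcal C$-model* if, for each value of $z_A$, the function $G(z_A,\cdot)$ is a member of $\mathcal C$ that ignores the features in $A$. Let $f_{\mathcal C}(A)$ be the infimum of $\|F-G\|^2$ over these models.

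**Theorem 2.** *Let the features be independent. With $\mathrm{poly}((d+1)k/\gamma)\log^2n$ experiments, we can find a set $S$ of at most $\lceil2(d+1)k/\gamma\rceil$ features with the following properties for every fixed $A$ with $|A|\le k$.*

*(a) $\mathrm Ef_d(A\cap S)\le f_d(A)+\gamma$.*

*(b) Suppose every member of $\mathcal C$ has norm at most 1, and its Hoeffding components of order above $d$ have total squared norm at most $\theta^2$. Then*
$$\mathrm Ef_{\mathcal C}(A\cap S)\le f_{\mathcal C}(A)+2\sqrt\gamma+2\theta .$$

*Proof.* Put $N=\lceil2(d+1)k/\gamma\rceil$ and $\delta=\gamma/(6(d+1)k)$. Start with $S=\emptyset$. In each of $N$ rounds, list the features outside $S$ in uniformly random order, call $\mathrm{Sample}(B,0,\delta)$, and add the result to $S$.

Define
$$b(S)=\nu\big(U\cap(A\setminus S)\ne\emptyset\ \text{ and }\ |U\setminus A|\le d\big).$$
For a set $U$ counted by $b(S)$, at least a fraction $1/(d+1)$ of $U\setminus S$ lies in $A$. The first member of $U\setminus S$ in the list is uniformly distributed. So a round adds a member of $A$ with probability at least $b(S)/(d+1)-3k\delta$.

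This can happen at most $k$ times, and $b(S)$ never increases. The final set therefore satisfies
$$\mathrm Eb(S)\le(d+1)(k/N+3k\delta)\le\gamma .$$

By (1), $f_d(A\cap S)\le f_d(A)+b(S)$. This proves (a).

For (b), let $G$ be an $A$-moderated $\mathcal C$-model. Then $\|G\|\le1$, and its components with $|U\setminus A|>d$ have total squared norm at most $\theta^2$. Put $C=A\setminus S$, and let $G_a$ be $G$ with $z_C$ fixed at $a$. This is an $(A\cap S)$-moderated $\mathcal C$-model.

For $a$ distributed as $Z_C$, we have $\mathrm E_a\|G_a\|^2=\|G\|^2$ and $\mathrm E_aG_a=\sum_{U\cap C=\emptyset}G_U$. Hence

$$\mathrm E_a\|F-G_a\|^2-\|F-G\|^2=2\sum_{U\cap C\ne\emptyset}\langle F_U,G_U\rangle\le2\sqrt{b(S)}+2\theta .$$

The last step applies Cauchy–Schwarz separately to the sets with $|U\setminus A|\le d$ and to the others. Some $a$ does as well as the average. Taking the expectation over $S$ proves (b). □

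Take $\gamma=\epsilon/2$ and use Lemma 2 to evaluate all subsets of the shortlist of size at most $k$. This finds at most $k$ moderators, with expected error within $\epsilon$ of optimal, from

$$2^{O(d)}\,\big(O(d+1)/\epsilon\big)^k\,\mathrm{poly}(k/\epsilon)\log^2n$$

experiments. For fixed $d$ and $\epsilon$, this is polynomial in $2^k$ and $\log n$.

Part (b) covers cells of the form $\sigma(\sum_iu_i(z_i))$, where the features are categorical and $\sigma$ is any monotone link with values in $[-1,1]$. Such a function is an average of threshold functions. A threshold function changes sign with probability $O(\sqrt s)$ when each feature is resampled with probability $s$ [4]. Taking $s=1/d$ gives $\theta^2=O(d^{-1/2})$. A shortlist of $O(k/\epsilon^6)$ features therefore loses at most $\epsilon$ in expectation for logistic and probit cells.

### 4.4 Composite moderators

We now work in the Gaussian setting of Section 3.2, with $1\le d\le D$. The first lemma replaces (1).

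**Lemma 3.** *Let $0\prec\Sigma\preceq I$ and $0\preceq R\preceq I$. Choose coordinates for $\xi$ in which $R=\mathrm{diag}(p_1,\dots,p_n)$. Let $N_\alpha$ be a sum of independent $\mathrm{Binomial}(\alpha_i,p_i)$ variables. Then*

$$\phi_j\big(\Sigma^{1/2}(I-R)\Sigma^{1/2}\big)=\sum_\alpha a_\alpha\Pr\big(N_\alpha<|\alpha|-j\big).$$

*Proof.* Write $\xi_i=\sqrt{p_i}\,\zeta_i+\sqrt{1-p_i}\,\xi_i'$ with independent standard Gaussians. The left side is the squared norm of the part of $F$ of degree above $j$ in $\xi'$. The Hermite addition formula is

$$h_m\big(\sqrt p\,\zeta+\sqrt{1-p}\,\xi'\big)=\sum_{b=0}^m\sqrt{\tbinom mb p^b(1-p)^{m-b}}\;h_b(\zeta)h_{m-b}(\xi').$$

Apply it in every coordinate. The resulting products are orthonormal, because the two multi-indices determine their sum $\alpha$. Summing the squared coefficients gives the claim. □

In particular, $\phi_j(\Sigma_1)\le\phi_j(\Sigma_2)$ whenever $\Sigma_1\preceq\Sigma_2$ and $\Sigma_2\succ0$.

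Take $\Sigma=I$ and compare $R=P_V$ with $R=(1-\tau)P_V$. The two binomial sums differ with probability at most $\tau|\alpha|$. So $f_d^\tau(V)\to f_d(V)$ as $\tau\to0$, and when $F$ has a square-integrable gradient,

$$f_d^\tau(V)\le f_d(V)+\tau\,\mathrm E\|\nabla F\|^2 .\tag{4}$$

We next define a matrix that plays the role of $g$. Let $F_m$ be the degree-$m$ Hermite component of $\xi\mapsto F(M+\Sigma^{1/2}\xi)$. Put $J_m=\frac1m\mathrm E[\nabla F_m\nabla F_m^{\top}]$, summed over the coordinates of the response. Then $J_m\succeq0$, and in any orthonormal coordinates

$$(J_m)_{ii}=\frac1m\sum_{|\alpha|=m}\alpha_ia_\alpha .$$

For $\eta\in(0,1/2)$, set

$$\tau'=\frac{\eta\tau}{d+1},\qquad \Phi(\Sigma)=\sum_{m>D}(1-\tau')^mJ_m .$$

Thus $\Phi(\Sigma)\succeq0$ and $\operatorname{tr}\Phi(\Sigma)\le\phi_D(\Sigma)\le1$.

**Lemma 4.** *Let $\dim V\le k$ and $0\prec\Sigma\preceq I$. Put $c=1/\tau-1$ and $R=I-(I+c\,\Sigma^{1/2}P_V\Sigma^{1/2})^{-1}$. Then $\operatorname{tr}R\le k$, and*

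$$\phi_D(\Sigma)\le f_d^\tau(V)+\rho\operatorname{tr}\big(R\,\Phi(\Sigma)\big)+\eta .$$

*Proof.* The matrix $R$ has rank at most $k$ and eigenvalues $p_i\in[0,1-\tau]$. Moreover,

$$\Sigma^{1/2}(I-R)\Sigma^{1/2}=(\Sigma^{-1}+cP_V)^{-1}\preceq(I+cP_V)^{-1}=I-(1-\tau)P_V .$$

Monotonicity and Lemma 3 give

$$\phi_D(\Sigma)-f_d^\tau(V)\le\sum_{|\alpha|>D}a_\alpha q_\alpha,\qquad q_\alpha=\Pr(N_\alpha\ge|\alpha|-d).$$

Let $m=|\alpha|>D$. Markov's inequality gives

$$q_\alpha\le\frac{\sum_i\alpha_ip_i}{m-d}\le\rho\,\frac{\sum_i\alpha_ip_i}{m}.$$

Therefore $\sum_{|\alpha|>D}(1-\tau')^{|\alpha|}a_\alpha q_\alpha\le\rho\operatorname{tr}(R\,\Phi(\Sigma))$.

For the remainder, $q_\alpha\le\Pr(\mathrm{Binomial}(m,\tau)\le d)$. This is the probability that $d+1$ successes need more than $m$ trials, so it is at most $(d+1)/(m\tau)$. Hence

$$\big(1-(1-\tau')^m\big)q_\alpha\le m\tau'q_\alpha\le\eta .$$

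Since $\sum_\alpha a_\alpha\le1$, the lemma follows. □

**Lemma 5.** *A symmetric estimate of $\Phi(\Sigma)$ with operator-norm error at most $\delta$, and failure probability $\beta$, can be computed from $2^{O(D)}\mathrm{poly}(n,1/\delta,\log(1/\tau'),\log(1/\beta))$ experiments.*

The proof is in the Appendix. We may assume $r<n$, since the whole space has zero error.

**Algorithm 2** (selecting linear combinations)

1. Set $\eta=\epsilon/(4\rho\kappa)$, $\delta=\eta/(8k)$, $T=\lceil4k\log(1/\tau)/\eta^2\rceil$ and $\Sigma_1=I$.
2. For $t=1,\dots,T$:
   - Estimate $\Phi_t=\Phi(\Sigma_t)$ by $\widehat\Phi_t$, with error $\delta$ and failure probability $\epsilon/(2T)$.
   - Let $G_t$ be the positive part of $\widehat\Phi_t-\delta I$, and put $\Sigma_t'=\Sigma_t^{1/2}e^{-\eta G_t}\Sigma_t^{1/2}$.
   - Let $s_t$ be the $(r+1)$-st smallest eigenvalue of $\Sigma_t'$. Obtain $\Sigma_{t+1}$ by replacing each eigenvalue $s$ of $\Sigma_t'$ with $\min(s/s_t,1)$.
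3. Return the range of $I-\Sigma_t$ for a uniform $t\in[T]$.

**Theorem 3.** *Let the features be Gaussian with known mean and covariance. Let $1\le d\le D$ and $\rho k-1<r<n$. Algorithm 2 uses $2^{O(D)}\mathrm{poly}(n,1/\epsilon,\log(1/\tau))$ experiments and returns a subspace $W$ with $\dim W\le r$ and*

$$\mathrm Ef_D(W)\le\frac{r+1}{r+1-\rho k}\,\inf_{\dim V\le k}f_d^\tau(V)+\epsilon .$$

*Proof.* By induction, $0\prec\Sigma_t\preceq I$, and $I-\Sigma_t$ has rank at most $r$. Its range $W_t$ satisfies $I-P_{W_t}\preceq\Sigma_t$, so $f_D(W_t)\le\phi_D(\Sigma_t)$. Let $\bar\phi$ be the average of $\phi_D(\Sigma_t)$ over $t\in[T]$.

Suppose all estimates succeed. Then $\widehat\Phi_t-\delta I\preceq\Phi_t$. Comparing eigenvalues gives the first of the following bounds, and the second is immediate:

$$\operatorname{tr}G_t\le\operatorname{tr}\Phi_t\le\phi_D(\Sigma_t)\le1,\qquad G_t\succeq\Phi_t-2\delta I.\tag{5}$$

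*The cost of keeping the rank small.* We have $s_t\le1$. The last operation in each round divides $r+1$ eigenvalues by $s_t$ and decreases none. So

$$\det\Sigma_{t+1}\ge s_t^{-(r+1)}e^{-\eta\operatorname{tr}G_t}\det\Sigma_t .$$

Since $\det\Sigma_{T+1}\le1=\det\Sigma_1$, it follows that

$$\sum_t\log(1/s_t)\le\frac{\eta}{r+1}\sum_t\operatorname{tr}G_t\le\frac{\eta T\bar\phi}{r+1}.\tag{6}$$

*Progress against a competitor.* Fix $V$ with $\dim V\le k$, and let the columns of $Q$ be an orthonormal basis of $V$. With $c=1/\tau-1$, define

$$\Psi(\Sigma)=\log\det(I+c\,Q^\top\Sigma Q).$$

This function is nonnegative, increasing and concave, and $\Psi(I)\le k\log(1/\tau)$.

Let $R_t$ be the matrix of Lemma 4 at $\Sigma_t$. For $H=\sqrt c\,\Sigma_t^{1/2}Q$ we have $R_t=H(I+H^\top H)^{-1}H^\top$. Concavity therefore gives

$$\Psi(\Sigma_t')-\Psi(\Sigma_t)\le\operatorname{tr}\big(R_t(e^{-\eta G_t}-I)\big)\le-\eta\operatorname{tr}(R_tG_t)+\frac{\eta^2}2 .$$

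Here we used $e^{-u}\le1-u+u^2/2$ for $u\ge0$, together with $\operatorname{tr}G_t^2\le1$. Also $\Sigma_{t+1}\preceq\Sigma_t'/s_t$, so

$$\Psi(\Sigma_{t+1})\le\Psi(\Sigma_t')+k\log(1/s_t).$$

Sum the last two displays over $t$, and use (5), (6) and $\operatorname{tr}R_t\le k$. We obtain

$$\frac1T\sum_t\operatorname{tr}(R_t\Phi_t)\le\frac{k\bar\phi}{r+1}+\frac{k\log(1/\tau)}{\eta T}+\frac\eta2+2\delta k\le\frac{k\bar\phi}{r+1}+\eta .$$

Lemma 4 now gives

$$\bar\phi\le f_d^\tau(V)+\frac{\rho k}{r+1}\bar\phi+2\rho\eta .$$

Rearranging, $\bar\phi\le\kappa f_d^\tau(V)+\epsilon/2$. Some estimate fails with probability at most $\epsilon/2$, and the error never exceeds 1. □

For example, take linear cells. Then $2k$ combinations achieve the factor $2k+1$, and $4k$ combinations achieve a factor below 2. The roughness of $F$ enters the running time only through a logarithm, by (4).

## 5 Hardness Results

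We use the following theorem of Bansal and Khot [2]. Assume the Unique Games Conjecture, and fix $h\ge2$ and $\delta>0$. For an $h$-uniform hypergraph on $n$ vertices, it is NP-hard to distinguish two cases:

- **Yes.** There are disjoint vertex sets $V_1,\dots,V_h$, each of size at least $(1-\delta)n/h$, such that every edge has at most one vertex in each.
- **No.** Every vertex cover has size at least $(1-\delta)n$.

**Theorem 4.** *Assume the Unique Games Conjecture and $\mathrm{NP}\ne\mathrm{RP}$. Fix $1\le d\le D$, $\rho'<\rho$ and $C>0$. No randomized algorithm with running time polynomial in $n,l,1/\epsilon,1/\tau$ has either of the following guarantees.*

*(a) For uniform sign features and a scalar response with $\min_{|A|\le k}f_d(A)=0$, it returns $S$ with $\mathrm E|S|\le\rho'k$ and $\mathrm Ef_D(S)\le\epsilon$.*

*(b) For Gaussian features and a vector response, it returns $W$ with $\dim W\le\rho'k$ and $\mathrm Ef_D(W)\le n^C\inf_{\dim V\le k}f_d^\tau(V)+\epsilon$.*

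*Proof.* Take $h=D+1$, and choose $\delta>0$ with $\rho'(1/\rho+\delta)\le1-2\delta$. Let $\mathcal E$ be the edge set, and put

$$k=\Big\lfloor\Big(1-\frac{(1-\delta)d}{D+1}\Big)n\Big\rfloor .$$

Then $\rho'k\le(1-2\delta)n$. In the Yes case, let $A$ be the complement of $V_1\cup\dots\cup V_d$. It has at most $k$ vertices, and every edge has at most $d$ vertices outside it.

We show that either guarantee produces, with constant probability in the Yes case, a vertex cover of size below $(1-\delta)n$. Such a cover can be checked and does not exist in the No case. This would put NP in RP.

(a) Let $y=|\mathcal E|^{-1}\sum_{e\in\mathcal E}\prod_{i\in e}Z_i$. In the Yes case $f_d(A)=0$. By (1), $|\mathcal E|^2f_D(S)$ is the number of edges that miss $S$.

Take $\epsilon=\delta/(2|\mathcal E|^2)$. By Markov's inequality, $S$ fails to be a cover with probability at most $\delta/2$. It has size at least $(1-\delta)n$ with probability at most $(1-2\delta)/(1-\delta)\le1-\delta$. So it is a small cover with probability at least $\delta/2$.

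(b) Let $y=b\,|\mathcal E|^{-1/2}\big(\prod_{i\in e}Z_i\big)_{e\in\mathcal E}$, where $b=2^{-(D+1)}$. Jensen's inequality gives $\mathrm E\|y\|^8\le(105/256)^{D+1}\le1$. In the Yes case, let $V$ be the coordinate subspace of $A$. By (4), $f_d^\tau(V)\le(D+1)\tau$.

For a subspace $W$, let $u_i$ be the projection of the $i$th coordinate vector onto $W^\perp$. Given $P_WZ$, the component of degree $D+1$ of $\prod_{i\in e}Z_i$ is a Wick product. Its squared norm is the permanent of the Gram matrix of $(u_i)_{i\in e}$. The permanent of a positive semidefinite matrix is at least the product of its diagonal entries [16]. Hence

$$f_D(W)\ge\frac{b^2}{|\mathcal E|}\sum_{e\in\mathcal E}\prod_{i\in e}\|u_i\|^2 .$$

Choose inverse-polynomial $\epsilon$ and $\tau$ so that the guarantee gives $\mathrm Ef_D(W)\le b^2\delta^{D+1}/(2|\mathcal E|)$. With probability at least $1/2$, the set $\{i:\|u_i\|^2<\delta\}$ is then a cover. Since $\sum_i(1-\|u_i\|^2)=\dim W$, its size is at most

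$$\frac{\dim W}{1-\delta}\le\frac{(1-2\delta)n}{1-\delta}<(1-\delta)n .\qquad\square$$

For $d=D=1$, these are reductions from ordinary Vertex Cover. A recent preprint [17] announces that it is NP-hard to approximate within any factor below 2, which would remove the conjecture in that case. We do not rely on it.

The dependence $\epsilon^{-\Theta(k)}$ in Section 4.3 is also needed for $d=1$. Given a graph on $N\ge2$ vertices, attach leaves until each original vertex has degree $N$. Then $k$ vertices cover $kN$ edges exactly when they form an independent set of the original graph. Use the response from (a) with $\epsilon=1/(3|\mathcal E|^2)$. An algorithm with time $\psi(k)(n/\epsilon)^{o(k)}$, for any function $\psi$, would solve Independent Set in time $\psi(k)N^{o(k)}$. This contradicts the randomized Exponential Time Hypothesis [6].

## 6 Conclusion

When cells contain predictors, moderator selection is no longer submodular, but it remains approximable. For independent features and designed experiments, twice the optimal number of moderators suffices, in expectation, to match the best fit with additive cells. The same threshold governs composite moderators of Gaussian features. Under the stated complexity assumptions neither factor can be improved, although richer cell models lower it to $(D+1)/(D+1-d)$.

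Our results do not cover passive samples or the selection of individual features that are dependent. We also do not claim that the error ratio $\kappa$ for a fixed budget is optimal.

## References

[1] H. Aguinis. *Regression Analysis for Categorical Moderators*. Guilford Press, 2004.

[2] N. Bansal and S. Khot. Inapproximability of hypergraph vertex cover and applications to scheduling problems. In *ICALP*, 2010.

[3] E. Blais, C. Canonne, T. Eden, A. Levi, and D. Ron. Tolerant junta testing and the connection to submodular optimization and function isomorphism. arXiv:1607.03938, 2016.

[4] E. Blais, R. O'Donnell, and K. Wimmer. Polynomial regression under arbitrary product distributions. *Machine Learning*, 80, 2010.

[5] D. Chakrabarty, Y. T. Lee, A. Sidford, and S. C. Wong. Subquadratic submodular function minimization. In *STOC*, 2017.

[6] J. Chen, X. Huang, I. Kanj, and G. Xia. Strong computational lower bounds via parameterized complexity. *Journal of Computer and System Sciences*, 72, 2006.

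[7] A. De, E. Mossel, and J. Neeman. Junta correlation is testable. In *FOCS*, 2019.

[8] H. Derksen. The G-stable rank for tensors and the cap set problem. *Algebra & Number Theory*, 16, 2022.

[9] I. Diakonikolas, D. Kane, V. Kontonis, C. Tzamos, and N. Zarifis. Agnostically learning multi-index models with queries. arXiv:2312.16616, 2023.

[10] J. Fan, Q. Yao, and Z. Cai. Adaptive varying-coefficient linear models. *Journal of the Royal Statistical Society B*, 65, 2003.

[11] T. Hastie and R. Tibshirani. Varying-coefficient models. *Journal of the Royal Statistical Society B*, 55, 1993.

[12] D. Hochbaum. Approximation algorithms for the set covering and vertex cover problems. *SIAM Journal on Computing*, 11, 1982.

[13] V. Iyer, A. Tal, and M. Whitmeyer. Junta distance approximation with sub-exponential queries. In *CCC*, 2021.

[14] E. Liberty. Simple and deterministic matrix sketching. In *KDD*, 2013.

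[15] Y. Lou, J. Bien, R. Caruana, and J. Gehrke. Sparse partially linear additive models. arXiv:1407.4729, 2014.

[16] M. Marcus. The permanent analogue of the Hadamard determinant theorem. *Bulletin of the AMS*, 69, 1963.

[17] OpenAI. The factor-two hardness threshold for Vertex Cover. Preprint, github.com/openai/math, 2026.

[18] A. Owen. Sobol' indices and Shapley value. *SIAM/ASA Journal on Uncertainty Quantification*, 2, 2014.

[19] L. Pitt. A simple probabilistic approximation algorithm for vertex cover. Technical report, Yale University, 1985.

[20] R. Tibshirani and J. Friedman. A pliable lasso. *Journal of Computational and Graphical Statistics*, 29, 2020.

[21] J. Wang and J. Yao. AM221 final project report. Harvard University.

[22] M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. In *ICML*, 2003.

## Appendix

Both estimation procedures use the following interpolation rule.

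**Lemma 6.** *Let $0\le j\le D$ and $N=6D+\lceil\log_2(1/\delta)\rceil$. There are nodes $s_0,\dots,s_N\in[0,1/44]$ and weights $w_0,\dots,w_N$ with $\sum_a|w_a|\le44^D11^N=2^{O(D)}\mathrm{poly}(1/\delta)$ such that*

$$\Big|\sum_aw_as_a^m-\mathbf 1[m=j]\Big|\le\delta2^{-m}\qquad\text{for all integers }m\ge0.$$

*Proof.* Put $s_a=a/(44N)$, and let $\ell_a$ be the Lagrange polynomials for the nodes $0,1/N,\dots,1$. The absolute values of the coefficients of $\ell_a$ sum to at most

$$\frac{2^NN^N}{a!\,(N-a)!}\le(2e)^N\binom Na .$$

Let $w_a$ be the coefficient of $s^j$ in $\ell_a(44s)$. Then $\sum_a|w_a|\le44^D(4e)^N\le44^D11^N$.

The rule is exact for $m\le N$. For $m>N$, its value is at most $44^D11^N44^{-m}\le44^D2^{-N}2^{-m}\le\delta2^{-m}$ in absolute value. □

### Proof of Lemma 2

Let $Q,Q'$ be disjoint sets of features. Draw $Z$, and form $Z'$ by independently resampling each feature of $Q$ with probability $1-s$ and each feature of $Q'$ with probability $1-s'$. Experiments at the two points give responses with

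$$\mathrm E\langle y,y'\rangle=\sum_U\nu(U)\,s^{|U\cap Q|}(s')^{|U\cap Q'|},\qquad\mathrm E\langle y,y'\rangle^2\le1 .$$

Taking $s=s'=1$ estimates the total mass of $\nu$. Applying Lemma 6 in both variables estimates $\nu(|U\cap Q|=j,\ |U\cap Q'|=j')$ for $j,j'\le D$, with bias at most three times the interpolation accuracy. With a median of means, any of these quantities can be estimated within $\delta$ from $2^{O(D)}\mathrm{poly}(1/\delta)\log(1/\beta)$ experiments. Taking $Q=[n]\setminus S$ and $Q'=\emptyset$ proves the claim about $f_j(S)$.

Let $B_m=\{b_1,\dots,b_m\}$ and $G(m)=\sum_{j\le m}g_{b_j}$. An active $U$ has $|L(U)\cap B_m|=\min(|U\cap B_m|,D+1)$. Summing this expression over all $U$, and removing the inactive ones, gives

$$(D+1)G(m)=\sum_{j=0}^D\nu(|U\cap B_m|>j)-\sum_{j+j'\le D}j\,\nu\big(|U\cap B_m|=j,\ |U\cap(B\setminus B_m)|=j'\big).$$

So we can compute an estimate $\widehat G(m)$ with error at most $\delta$ and failure probability $\delta/n$. Put $\widehat G(0)=0$. For the analysis, regard all these estimates as drawn in advance. The procedure computes only those it needs.

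Draw an independent uniform $u\in(0,1)$. If $u>\widehat G(p)$, return nothing. Otherwise use bisection to find $m$ with $\widehat G(m-1)<u\le\widehat G(m)$, and return $b_m$. This needs $O(\log n)$ estimates.

With probability at least $1-\delta$, all estimates are accurate. In that event, since $G$ is nondecreasing:

- if $G(m-1)+\delta<u\le G(m)-\delta$, the procedure returns $b_m$;
- if it returns one of $b_m,\dots,b_p$, then $G(m-1)-\delta<u\le G(p)+\delta$.

These two facts, with the failure probability $\delta$, give the stated bounds. □

### Proof of Lemma 5

Let $R$ be symmetric with $\|R\|<1$. Let $\xi,\xi'$ be jointly Gaussian, with standard marginals and cross-covariance $R$, and independent of $M$. Run experiments at $M+\Sigma^{1/2}\xi$ and $M+\Sigma^{1/2}\xi'$. In coordinates where $R=\mathrm{diag}(p_i)$, Mehler's formula gives

$$\mathrm E\langle y,y'\rangle=\sum_\alpha a_\alpha\prod_ip_i^{\alpha_i}.$$

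Take $R=sI+uH$ with $0\le s<1$ and $H$ symmetric, and work in an eigenbasis of $H$. The derivative at $u=0$ is $\operatorname{tr}(H\,\Gamma(s))$, where

$$\Gamma(s)=\sum_{m\ge1}ms^{m-1}J_m .$$

We can compute the same derivative from the densities. The vectors $(\xi\pm\xi')/\sqrt2$ are independent, with covariances $I\pm R$. Their laws form an exponential family, and the integrand is integrable throughout it, so we may differentiate under the integral. At $R=sI$ this gives

$$\Gamma(s)=\mathrm E\left[\langle y,y'\rangle\left(\frac{vv^\top-I}{2(1+s)}-\frac{ww^\top-I}{2(1-s)}\right)\right],$$

where $v=(\xi+\xi')/\sqrt{2(1+s)}$ and $w=(\xi-\xi')/\sqrt{2(1-s)}$ are standard Gaussian vectors. By Cauchy–Schwarz and $\mathrm E\|y\|^8\le1$, each entry of the random matrix has second moment $O((1-s)^{-2})$.

Now

$$\Phi(\Sigma)=\int_0^{1-\tau'}\Gamma(s)\,ds-\sum_{m=1}^D(1-\tau')^mJ_m .$$

For the integral, sample $s$ with density proportional to $1/(1-s)$. This gives an unbiased estimate whose entries have second moment $O(\log^2(1/\tau'))$.

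For the remaining terms, apply Lemma 6 with $j=m-1$ and accuracy $\delta/(2D)$. The matrix $\sum_aw_a\Gamma(s_a)$ differs from $mJ_m$ in operator norm by at most

$$\frac{\delta}{2D}\sum_{i\ge1}i\,2^{-(i-1)}\operatorname{tr}J_i\le\frac\delta{2D}.$$

The total bias is therefore at most $\delta/2$. Estimating every entry of the resulting combination within $\delta/(2n)$, by a median of means, completes the proof. □
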